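# Locally Damped Inexact Newton Methods of Linear Complexity

Claude

*Autonomous unpublished manuscript*

## Contents

0. Introduction
1. Theoretical Background
   - 1.1 Modular systems
   - 1.2 Newton methods with one damping factor
   - 1.3 Localization of multilevel expansions
2. Derivation of the Algorithm
   - 2.1 Locally damped sweeps
   - 2.2 Global convergence
   - 2.3 Superlinear convergence

References

### Abstract

Nonlinear systems assembled from $N$ modules are considered. The module laws have bounded derivatives with Lipschitz constant $M$, and the unknowns possess a stable local multilevel generating system. The main example is a quasilinear elliptic system with rough coefficients, discretized by linear finite elements on uniformly refined meshes. The inverse of the preconditioned Jacobian is assumed to be bounded by $\kappa$ on the level set component of the starting point. Monotonicity, symmetry and regularity of the solution are not assumed.

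In this class, no choice of scalar damping factors makes Newton's method superlinearly convergent uniformly in $N$, and damping by the Kantorovich quantity may take $\sqrt N$ steps. A method is derived in which different parts of the system have different damping factors. It converges globally, and eventually with an order greater than one that is independent of $N$. An initial residual $t_0$ is reduced by a factor $\varepsilon$ in
$$O\big(N(\kappa\log(1/\varepsilon)+\kappa^2Mt_0+\kappa^4\log^2\kappa)\big)$$
arithmetic operations and module evaluations. The first term is the usual bound for a single linear problem.

## 0. Introduction

Stable linear elliptic problems with $N$ unknowns can be solved by multilevel methods in $O(N)$ operations per digit. Inexact Newton methods are meant to carry this efficiency over to nonlinear problems. Their local theory is due to DEMBO/EISENSTAT/STEIHAUG [9]. DEUFLHARD [10] developed a global version for discretized partial differential equations (PDEs) and for systems built from many modules. His theory requires a regular Jacobian on a level set, but neither monotonicity nor an energy. Both the damping factor and the accuracy of the inner iteration are tied to the *Kantorovich quantity* $h$, which is proportional to a Lipschitz constant of the Jacobian.

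For many of the intended applications, this quantity grows with the problem size. A change of unit size in the root mean square norm can be of size $\sqrt N$ in one module. If a PDE is nonlinear in the gradient, the Lipschitz constant in the energy norm is therefore in general of order $\sqrt N$, however smooth the material law may be. The standard count of $O(h)$ damped steps, see POLYAK/TREMBA [19], then yields only $O(N^{3/2})$ operations. For unstructured underdetermined systems, YUDIN/GASNIKOV [22] show that no method of Gauss–Newton type improves that count.

Three lines of work avoid the difficulty, each at a price.

a) The mesh independence theorems of ALLGOWER/BÖHMER/POTRA/RHEINBOLDT [1], DEUFLHARD/POTRA [11] and WEISER/SCHIELA/DEUFLHARD [21] presuppose mesh-uniform Lipschitz conditions. For quasilinear problems this calls for stronger norms and the corresponding regularity. The recent global analysis of BRINGMANN/BRUNNER/PRAETORIUS [5] assumes strong monotonicity and a locally Lipschitz derivative, and is applied to semilinear equations.

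b) Global solvers of linear or nearly linear complexity are available under strong monotonicity, see MIRAÇI/PRAETORIUS/STREITBERGER [15], or under convexity and regularity, see LOISEL [14].

c) Nonlinear elimination and nonlinear preconditioning, as in LANZKRON/ROSE/WILKES [13] and CAI/KEYES [6], treat strongly nonlinear regions separately. No mesh-independent work bound seems to be known for them when only the regularity of the Jacobian is assumed.

The present paper shows that, for modules with bounded and Lipschitz continuous derivatives on a uniform multilevel hierarchy, a uniformly regular Jacobian is enough. The basic observation is a count. Where the preconditioned residual is $2^i$ times its mean size, the damping factor must be $2^i$ times smaller. But such places make up only a fraction $O(4^{-i})$ of the system. If the small steps are taken only there, their total cost is a convergent series.

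Section 1 fixes the assumptions and shows that a single damping factor does not give mesh independence (Theorem 1). Section 2 proves global convergence at linear cost (Theorem 5), with an extension to nonsmooth laws under a stronger regularity assumption (Theorem 6). It then restores superlinear convergence of the inexact Newton iteration, uniformly in $N$. For fixed $\kappa$ and $Mt_0$, everything added to that iteration costs $O(N)$ operations in total, whatever the final accuracy (Theorem 8).

Several ingredients are borrowed. Least squares in a multilevel dual norm appears in BRAMBLE/LAZAROV/PASCIAK [3] and, with truncated residuals for nonlinear problems, in COHEN/DAHMEN/DEVORE [8]. Lemma 2 rests on the stopping argument of CALDERÓN/ZYGMUND [7]. Block descent with individual step sizes and greedy selection goes back to [12, 16, 17], and the relative termination criterion to ROCKAFELLAR [20]. The correction in Section 2.3 is related to nonlinear elimination.

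## 1. Theoretical Background

### 1.1 Modular systems

Each module $e=1,\dots,N$ has a state $z_e\in\mathbb R^q$. With $|\cdot|$ the Euclidean or spectral norm, put
$$\langle y,z\rangle=\frac1N\sum_e y_e\cdot z_e,\qquad \|z\|^2=\langle z,z\rangle,\qquad \|z\|_1=\frac1N\sum_e|z_e|.$$
The same norms are used for scalar functions of $e$. For a set $E$ of modules, let $\operatorname{vol}E=\#E/N$.

The compatible states form a subspace $X\ne\{0\}$ of $(\mathbb R^q)^N$, with orthogonal projection $P$. Given module laws $a_e:\mathbb R^q\to\mathbb R^q$, write $a(z)=(a_e(z_e))_e$. The system to be solved is
$$F(x):=Pa(x)=0,\qquad x\in X. \tag{1.1}$$
Except in Theorem 6, the laws are differentiable and satisfy, for all arguments,
$$|a_e'(p)|\le1,\qquad |a_e'(p)-a_e'(\tilde p)|\le M|p-\tilde p|. \tag{1.2}$$
The value 1 is a normalization. The linear part of the problem is subject to three assumptions.

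**(S1) Cells.** The modules are partitioned into *cells* on levels $0,\dots,L$. The cells of level $L$ are the single modules. Every other cell is the union of exactly $b\ge2$ cells of the next level. Each level carries a reflexive, symmetric neighbor relation of bounded degree, and parents of neighbors are neighbors.

**(S2) Local spaces.** Each cell $A$ carries a space $\mathcal P(A)\subset(\mathbb R^q)^A$ of bounded dimension. Restriction to a subcell $B$ maps $\mathcal P(A)$ into $\mathcal P(B)$, and
$$\max_{e\in A}|p_e|^2\le\frac{\text{const}}{\#A}\sum_{e\in A}|p_e|^2\qquad\text{for }p\in\mathcal P(A).$$

**(S3) Generators.** There are vectors $\psi_\mu\in X$, $\mu\in I$. Each $\mu$ owns a nonempty set of mutually neighboring cells of one level. On each such cell $A$, the vector $\psi_\mu$ belongs to $\mathcal P(A)$, and elsewhere it vanishes. Each cell is owned by a bounded number of generators. With $\Psi c=\sum_\mu c_\mu\psi_\mu$ and $\Psi^*z=(\langle z,\psi_\mu\rangle)_\mu$, there is a constant $\alpha>0$ such that
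$$\alpha\|x\|\le|\Psi^*x|\le\|x\|\qquad\text{for }x\in X. \tag{1.3}$$

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $q$, $b$ and the bounds in (S1)–(S3). Work is counted in exact operations on real numbers, including powers, and in evaluations of one $a_e$ or $a_e'$. The cells, the restriction matrices and the local coefficients of the generators are given. The projection $P$ is never computed.

**Finite elements.** On a polyhedral Lipschitz domain $\Omega$ in two or three dimensions, consider the system
$$\int_\Omega \mathbf a(\cdot,u,\nabla u)\cdot(w,\nabla w)=0\qquad\text{for all }w. \tag{1.4}$$
Here $u$ and $w$ are vector-valued linear finite element functions with zero boundary values, on the $L$-th uniform refinement of a fixed simplicial mesh. Source terms are included in $\mathbf a$. The dependence on position need only be measurable, with $\mathbf a(\cdot,0,0)\in L^2$. The derivative of $\mathbf a$ with respect to $(u,\nabla u)$ is uniformly bounded and uniformly Lipschitz.

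The cells are the simplices of all levels, and two of them are neighbors if they touch. The spaces $\mathcal P(A)$ consist of the affine functions. The state of a module is $\sqrt N$ times the coordinate vector of an affine function in an $L^2$-orthonormal basis, and $a_e$ is $\mathbf a$ followed by the $L^2$-projection onto affine functions. The space $X$ consists of the pairs $(u,\nabla u)$, so that $\|\cdot\|$ is the $H^1$-norm. Since $|z_e|$ is equivalent to the maximum norm on the simplex, (1.2) holds after scaling, with $M$ independent of the mesh.

The generators come from the interior hat functions $\phi_\mu$ of all levels, normalized in $H^1$. The optimality theorem for the preconditioner of BRAMBLE/PASCIAK/XU [4], see [2, 18], states that $\sum_\mu(u,\phi_\mu)_{H^1}^2$ and $\|u\|_{H^1}^2$ are equivalent on the finite element space, uniformly in $L$. After multiplication by a common factor, this is (1.3).

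**Networks.** Suppose that each module involves at most $q$ variables and that each variable enters a bounded number of modules. Then (S1)–(S3) hold with $L=0$. Modules sharing a variable are neighbors, and the generators are the normalized incidence vectors of the variables.

Progress will be measured by the *level function*
$$T(x)=|\Psi^*a(x)|,\qquad \alpha\|F(x)\|\le T(x)\le\|F(x)\|.$$
It has Lipschitz constant 1. For a starting point $x^0\in X$ with $t_0=T(x^0)>0$, let $G$ be the path component of $\{x\in X: T(x)\le t_0\}$ that contains $x^0$. The remaining assumption is a quantitative form of the regularity required in [10, Theorem 2]:
$$\|F'(x)^{-1}\|\le\beta\qquad\text{for }x\in G. \tag{1.5}$$
By (1.2), $\beta\ge1$. Put $\kappa=3\beta/\alpha^2\ge3$. The nonzero singular values of $\Psi$ lie in $[\alpha,1]$, and $\Psi^*a'(x)\Psi=\Psi^*F'(x)\Psi$. Hence, for $x\in G$,
$$\Psi^*a'(x)\Psi\ \text{ maps }\operatorname{range}\Psi^*\text{ onto itself with singular values in }[1/\kappa,1]. \tag{1.6}$$

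### 1.2 Newton methods with one damping factor

Assumption (1.2) gives only $\|F'(x)-F'(\tilde x)\|\le M\sqrt N\,\|x-\tilde x\|$. The consequences are already visible for the exact iteration
$$x^{k+1}=x^k+\lambda_k\Delta x^k,\qquad \Delta x^k=-F'(x^k)^{-1}F(x^k).$$
As in [10], let $h_k=\omega_k\|\Delta x^k\|$, where $\omega_k$ is any number with
$$\|F'(x^k)^{-1}(F'(x^k+\vartheta\Delta x^k)-F'(x^k))\Delta x^k\|\le\omega_k\vartheta\|\Delta x^k\|^2,\qquad0\le\vartheta\le1. \tag{1.7}$$

**Theorem 1** *On every mesh of the hierarchy that has an interior vertex, there are a number $\nu\asymp N^{-1/2}$ and two systems (1.4) with the following properties. Both have the unique solution $0$ and satisfy (1.2) and (1.5) on all of $X$, with $M$ and $\beta$ independent of the mesh.*

*a) For the first system and any $R>0$, there is a starting point with $\|x^0\|=R$ such that, for arbitrary real $\lambda_k$,*
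$$\|x^{k+1}\|\ge\|x^k\|/\sqrt2\qquad\text{whenever }\|x^k\|\ge\nu.$$
*If $R>\nu$, the undamped iteration diverges.*

*b) For the second system, there is a starting point with $\|F(x^0)\|\le1$ from which every strategy with $0<\lambda_k\le\min(1,2/h_k)$ needs at least $1/(16\nu)$ steps to reach $\|x^k\|<1/2$.*

**Proof.** Let $\Gamma$ be a smooth diffeomorphism of $\mathbb R^r$ with $\Gamma(0)=0$ and with $\Gamma'$, $(\Gamma')^{-1}$, $\Gamma''$ bounded. Choose a finest simplex $S$ with an interior vertex. Let $n$ be the unit vector along the gradient on $S$ of the hat function of that vertex.

For functions with $r$ components, put $\ell x=\nu\,\partial_nu|_S$, with $\nu>0$ chosen such that $\ell\ell^*$ is the identity. One has $|S|\,|\partial_nu|_S|^2\le\|u\|_{H^1}^2$, and the hat function gives equality up to a constant. Thus $\nu^2\asymp|S|\asymp1/N$.

Take $\mathbf a=(u,\nabla u)$, and on $S$ add $\nu^2|S|^{-1}(\Gamma(\partial_nu)-\partial_nu)\,n^T$ to the second entry. Then
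$$F(x)=x-\ell^*\ell x+\nu\,\ell^*\Gamma(\ell x/\nu).$$
This is the orthogonal sum of an identity and a rescaled copy of $\Gamma$. Division of $\mathbf a$ by a constant $\ge1$ gives (1.2) and (1.5) without affecting the iterates or $h_k$. From $x^0=\nu\ell^*\xi^0$ one obtains $x^k=\nu\ell^*\xi^k$, where $\xi^k$ are the damped Newton iterates for $\Gamma$.

a) On $\mathbb R^2=\mathbb C$, let $\Gamma(\xi)=\xi\exp(\mathrm i\log(1+|\xi|^2))$. Its derivative is a rotation times a shear with parameter $s=2|\xi|^2/(1+|\xi|^2)<2$, and $\Gamma''$ is bounded. The Newton correction is $(-1+\mathrm is)\xi$. For $|\xi|\ge1$ one has $s\ge1$, so that
$$|1-\lambda+\mathrm i\lambda s|^2\ge\frac{s^2}{1+s^2}\ge\frac12.$$
For $\lambda=1$, the modulus is multiplied by $s$, which increases with $|\xi|$ and exceeds 1 when $|\xi|>1$.

b) On $\mathbb R\times\mathbb C$, let $\Gamma(\xi_1,\xi_2)=(\xi_1,\ \xi_2+\exp(\mathrm i\xi_1)-1)$. Start at the point where $\Gamma=(R,0)$, with $R=1/\nu$. The Newton correction $d$ satisfies $d_1=-\xi_1$ and $|d|\le2\xi_1+|\Gamma_2|$. A step lowers $\xi_1$ by $\lambda\xi_1$ and raises $|\Gamma_2|$ by at most $2\lambda\xi_1$. Hence $|\Gamma_2|\le2(R-\xi_1)$ and $|d|\le2R$ throughout.

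Letting $\vartheta\to0$ in (1.7) gives
$$h_k\ge\frac{|(\Gamma')^{-1}\Gamma''[d,d]|}{|d|}\ge\frac{\xi_1^2}{2R}.$$
While $\xi_1\ge R/2$, a step therefore lowers $\xi_1$ by at most $4R/\xi_1\le8$. Since $\|x^k\|\ge\nu\xi_1^k$, the claim follows. ∎

### 1.3 Localization of multilevel expansions

The algorithm has to identify the generators that are affected by the large values of a function $m\ge0$ on the modules. Let $m_B$ denote the mean of $m$ over a cell $B$. Let $m^*(\mu)$ be the largest $m_B$ among all cells $B$ that contain, or equal, a cell owned by $\mu$. For $\zeta>0$, put
$$I(m,\zeta)=\{\mu\in I:\ m^*(\mu)>\zeta\}.$$
The *support* of a set of generators is the union of the cells they own.

**Lemma 2** *There is a constant $C_1\ge4$, depending only on the constants in (S1)–(S3), such that the following holds.*

*a) $\operatorname{vol}\operatorname{supp}I(m,\zeta)\lesssim\min\big(\|m\|_1/\zeta,\ \|m\|^2/\zeta^2\big)$.*

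*b) If $c$ vanishes on $I(m,\zeta)$, then $\frac1N\sum_em_e|(\Psi c)_e|^2\le C_1\zeta|c|^2$.*

*c) If $|\sigma_e|\le m_e$ for all $e$, then the part of $\Psi^*\sigma$ outside $I(m,\zeta)$ has norm at most $(C_1\zeta\|m\|_1)^{1/2}$.*

**Proof.** Let $\mathcal S$ be the family of maximal cells $B$ with $m_B>\zeta$. These cells are disjoint. Their total volume is at most $\|m\|_1/\zeta$ and, by Jensen's inequality, at most $\|m\|^2/\zeta^2$.

a) Each $\mu\in I(m,\zeta)$ owns a cell contained in some $B\in\mathcal S$. By (S1) and (S3), all cells of $\mu$ lie in neighbors of $B$. There are boundedly many of these, each of the same volume as $B$.

b) Let $z=\Psi c$ and $B\in\mathcal S$. A generator outside $I(m,\zeta)$ owns no cell contained in $B$. If it is nonzero on $B$, it therefore owns a cell strictly containing $B$. It follows that $z|_B\in\mathcal P(B)$, and that $z|_B=0$ if $B$ has level 0. For any other level, maximality gives $m_B\le b\zeta$, and (S2) yields
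$$\sum_{e\in B}m_e|z_e|^2\le b\zeta\,\#B\,\max_{e\in B}|z_e|^2\lesssim\zeta\sum_{e\in B}|z_e|^2.$$
Outside the cells of $\mathcal S$ one has $m_e\le\zeta$. Summation and $\|z\|\le|c|$ prove b).

c) For $c$ as in b), the Cauchy–Schwarz inequality gives $|\langle\sigma,\Psi c\rangle|\le\|m\|_1^{1/2}(C_1\zeta)^{1/2}|c|$. ∎

For a field $\sigma\ne0$ and a tolerance $\tau>0$, define
$$I[\sigma,\tau]=I\Big((|\sigma_e|)_e,\ \frac{\tau^2}{C_1\|\sigma\|_1}\Big),$$
and let $I[0,\tau]=\emptyset$. By Lemma 2, restriction to $I[\sigma,\tau]$ changes $\Psi^*\tilde\sigma$ by at most $\tau$ whenever $|\tilde\sigma_e|\le|\sigma_e|$ for all $e$. Moreover,
$$\operatorname{vol}\operatorname{supp}I[\sigma,\tau]\lesssim\|\sigma\|_1^2/\tau^2. \tag{1.8}$$

In the next lemma, vectors are passed as lists of their nonzero entries.

**Lemma 3** *Let $E\ne\emptyset$ be a set of modules with $\operatorname{vol}E\lesssim v\le1$. Each of the following can be computed in $O(v^{3/4}N)$ operations:*

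*a) $\Psi c$, if the generators occurring in $c$ are supported in $E$;*

*b) $\Psi^*\sigma$, if $\sigma$ vanishes outside $E$;*

*c) the numbers $m^*(\mu)$ for the generators supported in $E$, if $m$ vanishes outside $E$;*

*d) the list $I(m,\zeta)$, if $m$ vanishes outside $E$ and $\min(1,\|m\|_1/\zeta)\lesssim v$.*

**Proof.** On level $L-j$, at most $\min(b^{-j}N,\#E)\lesssim b^{-j/4}v^{3/4}N$ cells meet $E$. Hence $O(v^{3/4}N)$ cells meet $E$ altogether. They can be listed in proportional time by following parent and child links and stopping at cells already visited.

For a), pass downward through these cells. On each cell, add the generators owning it to the restriction of the sum formed on its parent. For b), pass upward, and obtain the products of $\sigma$ with a basis of $\mathcal P(A)$ from those on the children.

An upward pass also gives all nonzero means $m_B$. A downward pass then gives their maxima over ancestors, and the family $\mathcal S$ of Lemma 2. This proves c). For d), list the owners of all subcells of the members of $\mathcal S$. There are $O(vN)$ such subcells. ∎

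## 2. Derivation of the Algorithm

### 2.1 Locally damped sweeps

A *sweep* replaces a point $x\in X$ with $T(x)>0$ by a point $x^+$. Put
$$r=\Psi^*a(x),\qquad t=|r|=T(x),\qquad H=2(1+Mt).$$
The sweep uses two sets of generators, $I'$ and $I''$. Let $r'$ be $r$ with its entries outside $I'$ set to zero, and let $y=\Psi r'$. There are two variants.

- A *full sweep* uses $I'=I''=I$, $\tau=0$ and $v=1$.
- A *local sweep* uses
$$\tau=\frac t{20\kappa},\qquad I'=I[a(x),\tau],\qquad I''=I[y,\tau],$$
$$v=\min\Big(1,\ \operatorname{vol}\operatorname{supp}a(x)+\frac{\kappa^4\|a(x)\|_1^2}{t^2}\Big). \tag{2.1}$$
Here the nonzero entries of $a(x)$ are kept in a list.

The field $y$ stays fixed during the sweep, but the module laws are not linearized. For vectors $c$ supported in $I''$, the inner iteration decreases
$$\varphi(c)=\langle y,\ a(x+\Psi c)-a(x)\rangle+H|c|^2. \tag{2.2}$$
The curvature contributed by module $e$ is bounded in terms of $M|y_e|$. Accordingly, with $m_e=|y_e|$, divide $I''$ into the classes
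$$I_0=\{\mu\in I'':m^*(\mu)\le t\},\qquad I_i=\{\mu\in I'':2^{i-1}t<m^*(\mu)\le2^it\},\quad i\ge1.$$
Each class receives its own damping factor and a cost weight:
$$\lambda_i=\frac1{C_12^iH},\qquad w_i=\min(v,4^{-i})^{3/4}. \tag{2.3}$$

**Inner iteration.** Start with $c=0$. Let $g=\nabla\varphi(c)$, and let $g_i$ be its part in $I_i$. Choose a nonempty class that maximizes $\lambda_i|g_i|^2/w_i$, and replace $c$ by $c-\lambda_ig_i$. Repeat until
$$|g|\le H|c|. \tag{2.4}$$
Then set $x^+=x+\Psi c$ and $t^+=T(x^+)$.

**Lemma 4** *For a full sweep, assume (1.6) on the path component of $\{T\le t\}$ containing $x$. For a local sweep, assume (1.6) on the corresponding component of $\{T\le2t\}$, and assume $Mt\le1$. Then the sweep terminates, $x^+$ lies in that component, and the following holds.*

*a) $t^+\le\big(1-\frac1{144\kappa^2H}\big)t$ and $\|x^+-x\|\le24\kappa(t-t^+)$.*

*b) The work is $O\big(v^{1/4}N\kappa^2H(1-t^+/t)\big)$.*

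*c) A local sweep changes $x$ only on a set of volume $O(\kappa^4\|a(x)\|_1^2/t^2)$, and $\|a(x^+)\|_1\le C_2\kappa^2\|a(x)\|_1$ with $1\le C_2\lesssim1$.*

**Proof.** *Descent.* Let $d$ be supported in $I_i$, so that it vanishes on $I(m,2^it)$. By (1.2), Lemma 2b), $Mt\le H/2$ and $C_1\ge4$,
$$\varphi(c+d)-\varphi(c)-g\cdot d\le\frac M{2N}\sum_em_e|(\Psi d)_e|^2+H|d|^2\le\Big(\frac{C_12^iMt}2+H\Big)|d|^2\le\frac{|d|^2}{2\lambda_i}.$$
Thus a step lowers $\varphi$ by at least $\lambda_i|g_i|^2/2$. Also, $\varphi\le0$ on the whole polygon through the inner iterates.

*Comparison with the level function.* The vector $\delta r=\Psi^*(a(x+\Psi c)-a(x))$ satisfies $|\delta r|\le|c|$ and $r'\cdot\delta r=\varphi(c)-H|c|^2$. Since $|r-r'|\le\tau$ and $H\ge2$,
$$\begin{aligned}\tfrac12T(x+\Psi c)^2&\le\tfrac12t^2+\varphi(c)-H|c|^2+\tau|c|+\tfrac12|c|^2\\&\le\tfrac12t^2+\varphi(c)-\tfrac12H|c|^2+\tfrac12\tau^2.\end{aligned} \tag{2.5}$$
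Hence $T^2\le t^2+\tau^2$ along the polygon. All inner iterates therefore lie in the component on which (1.6) was assumed.

*Size of the gradient.* The vector $g-2Hc$ is the restriction to $I''$ of $\Psi^*a'(x+\Psi c)^T\Psi r'$. With $r$ in place of $r'$ and without the restriction, its norm would be at least $t/\kappa$ by (1.6). Replacing $r$ by $r'$ changes it by at most $\tau$. So does the restriction, because $|(a_e')^Ty_e|\le|y_e|$. Consequently,
$$|g-2Hc|\ge\gamma:=\frac t{2\kappa}.$$
In view of (2.4), this gives
$$|g|\ge\gamma/3\ \text{ before termination},\qquad H|c|\ge\gamma/3\ \text{ at termination}. \tag{2.6}$$

*Cost of one step.* Note that $\|y\|\le t$. In a local sweep, (1.8) and the Cauchy–Schwarz inequality give in turn
$$\operatorname{vol}\operatorname{supp}I'\lesssim\frac{\kappa^2\|a(x)\|_1^2}{t^2},\qquad\|y\|_1\lesssim\kappa\|a(x)\|_1,\qquad\operatorname{vol}\operatorname{supp}I''\lesssim\frac{\kappa^4\|a(x)\|_1^2}{t^2}. \tag{2.7}$$
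In both variants, Lemma 3 therefore supplies $r$, $y$, the classes and the first gradient in $O(v^{3/4}N)$ operations.

By Lemma 2a), the support of $I_i$ has volume $O(\min(v,4^{-i}))$. A step in class $i$ changes $x+\Psi c$ and $a'(x+\Psi c)^Ty$ only on this support. By Lemma 3, these fields and the entire gradient $g$ can be updated in $O(w_iN)$ operations. The numbers $|c|^2$ and $|g_j|^2$ are updated along with each changed entry.

A nonempty class satisfies $\min(v,4^{-i})\gtrsim1/N$. Hence there are $O(1+\log N)$ nonempty classes, and each has $w_iN\gtrsim N^{1/4}$. The bound $O(w_iN)$ thus also covers the choice of the next class and the test (2.4).

*Gain of one step.* Splitting the sum at $2^j=v^{-1/2}$ shows that $\sum_j2^jw_j\lesssim v^{1/4}$. For the chosen class $i$, it follows that
$$|g|^2=\sum_j|g_j|^2\le\frac{\lambda_i|g_i|^2}{w_i}\sum_j\frac{w_j}{\lambda_j}\lesssim\frac{\lambda_i|g_i|^2}{w_i}\,Hv^{1/4}.$$
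By (2.6), the cost of the step is therefore $O(v^{1/4}NH/\gamma^2)$ times the decrease of $\varphi$. Since $\varphi$ is bounded below by (2.5), the iteration terminates. With $c$ now denoting the final vector, the total work is
$$O\big(v^{1/4}N(1+H|\varphi(c)|/\gamma^2)\big). \tag{2.8}$$

*Conclusion.* In a local sweep $H\le4$. In both variants, therefore, $\tau^2/2\le\gamma^2/(36H)\le H|c|^2/4$ by (2.6). Now (2.5) becomes
$$\tfrac12\big(t^2-(t^+)^2\big)\ge|\varphi(c)|+\tfrac14H|c|^2\ge|\varphi(c)|+\frac{\gamma^2}{36H}. \tag{2.9}$$
This proves the first part of a) and, together with (2.8), part b). It also gives $H|c|^2\le4t(t-t^+)$. Division by $H|c|\ge\gamma/3$ yields $\|x^+-x\|\le|c|\le24\kappa(t-t^+)$.

Finally, (2.9) implies $|c|\le t$, so that
$$\|a(x^+)-a(x)\|_1\le\|\Psi c\|_1\le(\operatorname{vol}\operatorname{supp}I'')^{1/2}\,t.$$
Part c) follows from (2.7). ∎

### 2.2 Global convergence

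Full sweeps require the bound $M$, but no knowledge of $\beta$.

**Theorem 5** *Assume (S1)–(S3), (1.2) and (1.5). Repeated full sweeps from $x^0$ produce points $x^k\in G$ that reach, or converge to, a solution $x^*$, and*
$$\|x^k-x^*\|\le24\kappa\,T(x^k).$$
*For $0<\varepsilon<1$, the work needed to achieve $T(x^k)\le\varepsilon t_0$ is*
$$O\big(\kappa^2N\,(1+\log(1/\varepsilon)+Mt_0)\big). \tag{2.10}$$

**Proof.** Put $t_k=T(x^k)$. If $x^k\in G$, the component of $\{T\le t_k\}$ containing $x^k$ lies in $G$. So Lemma 4 applies at every step. By its part a), $t_k$ decreases geometrically, and the lengths of all steps from $x^k$ onward sum to at most $24\kappa t_k$. This proves the first assertion.

By part b), sweep $k$ costs $O(\kappa^2N)$ times
$$(1-t_{k+1}/t_k)+M(t_k-t_{k+1}).$$
The second terms sum to at most $Mt_0$. The first term is at most 1 for the last sweep, and at most $\log(t_k/t_{k+1})$ for the others. ∎

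**Remark.** The classical bound for the number of damped Newton steps is of order $\beta^2M\sqrt N\,t_0$. In (2.10), the same quantity appears without the factor $\sqrt N$. The work is governed by the mean nonlinearity $Mt_0$ rather than by the worst module.

Since $M$ enters only through its product with the residual, a nonsmooth law can be smoothed on the scale of the current residual without losing linear complexity.

**Theorem 6** *Assume (S1)–(S3), and let the laws $a_e$ merely have Lipschitz constant 1. Let $\mathcal A_e(p)$ be the closed convex hull of the derivatives of $a_e$ at its points of differentiability within distance $\delta_0$ of $p$. Suppose that, for known $\delta_0>0$ and $\beta$,*
$$\big\|\big(P\operatorname{diag}(A_e)|_X\big)^{-1}\big\|\le\beta\qquad\text{whenever }x\in X,\ T(x)\le2t_0,\ A_e\in\mathcal A_e(x_e).$$
*Then, for $0<\varepsilon<1$, a point with $T\le\varepsilon t_0$ can be computed from values of the laws alone, with work*
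$$O\big(\beta^{q+2}N\,(1+\log(1/\varepsilon)+t_0/\delta_0)\big).$$

**Proof.** For $0<\delta\le\delta_0$, let $\chi$ be a tensor product cubic B-spline of unit mass, scaled so that its support is a cube inscribed in the ball of radius $\delta$ about $0$. On each cube of a grid of width $\delta'\le\delta$, replace $a_e$ by its value at the center, and call the result $\bar a_e$. Put $\hat a_e=\chi*\bar a_e$. Since $|\bar a_e-a_e|\lesssim\delta'$,
$$|\hat a_e-a_e|\le C\delta,\qquad|\hat a_e'-\chi*a_e'|\lesssim\delta'/\delta,\qquad|\hat a_e''|\lesssim1/\delta,$$
with $C\lesssim1$.

Choose $\delta'\asymp\delta/\beta$ such that the second difference is at most $1/(2\beta)$. As $(\chi*a_e')(p)\in\mathcal A_e(p)$, the smoothed system has an inverse Jacobian bounded by $2\beta$ on $\{T\le2t_0\}$. The laws $\hat a_e/2$ satisfy (1.2) with $M\lesssim1/\delta$. An evaluation of $\hat a_e$ or $\hat a_e'$ is a sum of $O(\beta^q)$ values of $a_e$ with explicit weights.

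At a point with $T=t\le t_0$, take $\delta=\min(\delta_0,t/(8C))$. The level function $\hat T$ of $\hat a$ satisfies $|\hat T-T|\le t/8$, so its current level set lies in $\{T\le5t/4\}$. Theorem 5, applied to $\hat a/2$, gives $\hat T\le t/4$, and hence $T\le3t/8$, with work $O(\beta^{q+2}N(1+t/\delta_0))$. Repeating this stage and summing proves the claim. ∎

### 2.3 Superlinear convergence

Return to the assumptions of Theorem 5. Increase $M$, if necessary, so that $Mt_0\ge1$.

By Theorem 1, a full Newton step can fail even at residuals that tend to zero with the mesh size. However, the linearization is then inaccurate only in a small fraction of the modules, and its error is quadratically small in $\|\cdot\|_1$. Local sweeps remove this error at little cost.

**Corrected inexact Newton step.** Let $x\in G$, $t=T(x)>0$ and a tolerance $0<\eta\le1$ be given.

1. By any linear solver, compute $s\in X$ with
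$$|\Psi^*(a(x)+a'(x)s)|\le\eta t/4. \tag{2.11}$$
2. Compute the remainder $\rho=a(x+s)-a(x)-a'(x)s$. Let $\rho'$ agree with $\rho$ on
$$E=\{e:\ M|s_e|>\eta/(4\kappa)\}$$
and vanish elsewhere.
3. Define shifted laws $\tilde a(z)=a(z)-a(x+s)+\rho'$, with level function $\tilde T$. Starting at $x+s$, apply local sweeps to $\tilde a$ until $\tilde T\le\eta t/2$. Call the result $x^{\rm new}$.

**Lemma 7** *There is a number $\theta\in(0,1)$ with $\theta\asymp1/(\kappa^2\log\kappa)$ and the following property. If*
$$\bar h:=Mt\le\kappa^{-1/\theta}\qquad\text{and}\qquad\bar h^{\theta}\le\eta\le1, \tag{2.12}$$
*then $x^{\rm new}\in G$ and $T(x^{\rm new})\le\eta t$. Step 2 costs $O(N)$ operations, and all sweeps of step 3 together cost $O(\bar h^{1/4}N)$.*

**Proof.** Assume for the moment only that $9\kappa\bar h\le1$. Then $9\kappa t\le1/M\le t_0$. From (2.11), (1.3) and (1.5) one obtains $\|s\|\le2\kappa t$. Thus $T\le3\kappa t$ on the segment from $x$ to $x+s$, and $x+s\in G$.

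By (1.2), $|\rho_e|\le\min(2|s_e|,\ M|s_e|^2/2)$. This and Chebyshev's inequality give
$$\|\rho-\rho'\|\le\frac{\eta t}4,\qquad\|\rho'\|\le4\kappa t,\qquad\|\rho'\|_1\le2\kappa^2\bar ht,\qquad\operatorname{vol}E\le\frac{64\kappa^4\bar h^2}{\eta^2}. \tag{2.13}$$
The difference $a-\tilde a$ is the constant field $a(x)+a'(x)s+\rho-\rho'$. Hence
$$|T-\tilde T|\le\eta t/2\quad\text{on }X. \tag{2.14}$$
Moreover, $\tilde a(x+s)=\rho'$, so that $\tilde T(x+s)\le4\kappa t$.

Consider any $z\in G$ with $\tilde T(z)\le4\kappa t$. Then $M\tilde T(z)\le1$. By (2.14), $T\le9\kappa t\le t_0$ on the component of $\{\tilde T\le2\tilde T(z)\}$ containing $z$, so this component lies in $G$. Since $\tilde a'=a'$, Lemma 4 applies at $z$, and by induction it applies to every sweep of step 3.

Each sweep multiplies $\tilde T$ by at most $1-1/(576\kappa^2)$. The number of sweeps is therefore
$$K\le1+576\kappa^2\log(8\kappa/\eta)\lesssim\kappa^2\log(\kappa/\eta).$$
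At the end, $x^{\rm new}\in G$, and (2.14) gives $T(x^{\rm new})\le\eta t$.

It remains to bound the work. At the start $z$ of each sweep one has $\tilde T(z)>\eta t/2$. Lemma 4c) and (2.13) then give
$$\frac{\|\tilde a(z)\|_1}{\tilde T(z)}\le Q:=\frac{4\kappa^2(C_2\kappa^2)^K\,\bar h}\eta.$$
The field $\tilde a(z)$ vanishes outside the union of $E$ and the sets changed by earlier sweeps. By (2.13) and Lemma 4c), the number $v$ in (2.1) thus satisfies $v\lesssim K\kappa^4Q^2$. By Lemma 4b), the total work is at most a constant times
$$K\kappa^2N(K\kappa^4Q^2)^{1/4}\le N\,\bar h^{1/2}\exp\big(C_3\,\kappa^2\log\kappa\,\log(\kappa/\eta)\big), \tag{2.15}$$
where $1\le C_3\lesssim1$.

Now set $\theta=1/(8C_3\kappa^2\log\kappa)$. Since $1/\theta\ge72$, condition (2.12) implies the provisional assumption $9\kappa\bar h\le1$. It also implies $\kappa/\eta\le\bar h^{-2\theta}$. The exponential in (2.15) is therefore at most $\bar h^{-1/4}$. ∎

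The two parts can now be joined. The bounds $M$ and $\kappa$ are taken as known.

**Algorithm.** Apply full sweeps from $x^0$ until $MT\le\kappa^{-1/\theta}$. Then apply corrected inexact Newton steps, where the tolerance at a point of level $t$ is
$$\eta=\max\big((Mt)^\theta,\ \varepsilon t_0/t\big). \tag{2.16}$$
In either phase, stop as soon as an outer iterate satisfies $T\le\varepsilon t_0$.

**Theorem 8** *Assume (S1)–(S3), (1.2) and (1.5), and let $0<\varepsilon\le1/10$. The algorithm stops at a point with $T\le\varepsilon t_0$, within distance $24\kappa\varepsilon t_0$ of a solution. The following holds uniformly in $N$.*

*a) Every Newton step except possibly the last satisfies*
$$MT(x^{\rm new})\le\big(MT(x)\big)^{1+\theta}.$$
*There are $O\big(\kappa^2\log\kappa\,\log\log(1/\varepsilon)\big)$ Newton steps. Each needs $O(N)$ operations besides its linear solve and its sweeps.*

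*b) The product of all tolerances $\eta$ is at least $\varepsilon$.*

*c) All full and local sweeps together cost $O\big(N(\kappa^2Mt_0+\kappa^4\log^2\kappa)\big)$ operations, independently of $\varepsilon$.*

*d) If the linear systems are solved by conjugate gradients on the normal equations in generator coordinates, the total work is*
$$O\Big(N\big(\kappa\log(1/\varepsilon)+\kappa^2Mt_0+\kappa^4\log^2\kappa\big)\Big). \tag{2.17}$$

**Proof.** By Theorem 5, the first phase ends in $G$ after
$$O\big(\kappa^2N(1+\log(Mt_0)+\theta^{-1}\log\kappa+Mt_0)\big)$$
operations, which is within the bound in c). The normalization $Mt_0\ge1$ does not affect that bound.

Let $\bar h_0,\bar h_1,\dots$ be the values of $MT$ at the start of the Newton steps. By induction, Lemma 7 applies to each step. If the second entry in (2.16) is the maximum, the step is the last one. Otherwise,
$$\bar h_{k+1}\le\bar h_k^{1+\theta}\le\bar h_k/3,$$
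because $\bar h_k^\theta\le1/\kappa$. Thus $\log(1/\bar h_k)\ge(1+\theta)^k$. Step $k$ is performed only if $\bar h_k>\varepsilon Mt_0\ge\varepsilon$. This proves a), and it also shows that there are at most $1+\log(1/\varepsilon)$ steps. The local sweeps cost $O(N\sum_k\bar h_k^{1/4})=O(N)$ in total, which completes c).

For each step before the last, $\eta_k\ge\bar h_{k+1}/\bar h_k$. For the last, $\eta_k\ge\varepsilon Mt_0/\bar h_k$. The product is therefore at least $\varepsilon Mt_0/\bar h_0\ge\varepsilon$, which is b).

For d), put $s=\Psi c$ and solve $\Psi^*a'(x)\Psi c=-\Psi^*a(x)$, starting from $c=0$. By (1.6), the system is consistent, and $j$ conjugate gradient steps on the normal equations leave a residual of at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^jt$. Each step costs $O(N)$ by Lemma 3. So (2.11) is reached in $O(\kappa N\log(8/\eta))$ operations. By b) and the bound on the number of steps, these costs sum to $O(\kappa N\log(1/\varepsilon))$.

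The bound on the distance to a solution follows from Theorem 5, applied with the final point as starting point. ∎

**Remark.** The error-oriented inner criterion of [10] may be used in place of (2.11). The exact Newton correction satisfies $\|\Delta x\|\le\kappa t$. Hence (2.11) follows from $\|s-\Delta x\|\le\frac{\eta}{4\kappa}\|\Delta x\|$. This relative accuracy does not involve $N$.

In (2.17), the only term that depends on the accuracy is the standard bound for one linear system of condition $\kappa$. The nonlinearity and the poor starting point together add a multiple of $N$ that is polynomial in $\kappa$ and linear in $Mt_0$.

The analysis is restricted to uniform hierarchies, globally Lipschitz module laws and exact arithmetic, and the method is not affine invariant. The proven order $1+\theta$ is close to one, and no claim is made that it or the powers of $\kappa$ are sharp. The algorithm has not been tested numerically.
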